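\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{The Worth of a $1D$ Optimizer: Exact Minimax Rates for Multivariate Global Optimization via Line Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much a univariate global optimizer can contribute to a multivariate problem. For objectives of H\"older smoothness $s$ in $d$ dimensions, we find the minimax simple regret, up to constant factors, over all meta algorithms that make $T$ calls to an exact optimizer on line segments. It is $T^{-s/(d-1)}$ for $s\leq2$ and $T^{-2/(d-1)}(T/\log\log T)^{-(s-2)/d}$ for $s>2$. Thus the optimizer removes a dimension for the first two derivatives and for none of the others. For $s>2$, the optimal rate is polynomially faster than what is possible with function evaluations alone, with searches over full lines alone, or with the nested scheme. We obtain the exact rate for $k$-variate optimizers as well.
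\end{abstract}

\section{Introduction}

In global optimization, we look for the smallest value of an unknown and possibly non-convex function under a limited budget of queries. Guarantees require some regularity of the objective, which is usually expressed by a Lipschitz or H\"older condition.

The problem is well understood when each query is a function evaluation. Piyavskii \cite{piyavskii} and Shubert \cite{shubert} gave the basic algorithm for Lipschitz objectives. Hansen et al.\ \cite{hansen} bounded its univariate sample complexity, and Bachoc et al.\ \cite{bachoc} obtained the multivariate counterpart of that bound. For smoothness $s$ in $d$ dimensions, the minimax error after $T$ evaluations has order $T^{-s/d}$, with or without randomization \cite{novak}. Faster rates are known when the near-optimal sets have small packing numbers at all levels \cite{munos}. Wang et al.\ \cite{wang} express such rates through volumes, for noisy evaluations and under a regularity assumption on these sets.

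Because univariate problems are much easier, many methods use a low-dimensional solver as a subroutine. The nested scheme minimizes over one coordinate inside a minimization over the next \cite{piyavskii,strongin}. Strongin et al.\ \cite{block} give an adaptive block version, and DeVore and Temlyakov \cite{devore} analyze the scheme for convex objectives. Cartis et al.\ \cite{cartis} call a global solver on random affine subspaces and bound its probability of success for Lipschitz objectives. Gupta et al.\ \cite{gupta} use random walks over subspaces for continuous objectives. Our starting point is the work of Gokcesu and Gokcesu \cite{source}, who treat the univariate optimizer as a black box and transfer its regret guarantees to $d$ dimensions with a nested meta algorithm.

These works analyze particular reductions. We ask what the best reduction can achieve. We grant the meta algorithm a perfect optimizer for problems of dimension $k<d$ and charge one unit per call. Standard arguments give the rate $T^{-s/d}$ by ignoring the optimizer, and the rate $T^{-\min(s,2)/(d-k)}$ by running it on a grid of parallel sections. One might hope for $T^{-s/(d-k)}$, as if $k$ variables had been removed. We show that, for $s>2$, none of these is the answer. The minimax simple regret is
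\begin{align}\label{eq:main}
\cR_T\asymp
\begin{cases}
T^{-\frac{s}{d-k}}, & 0<s\leq2,\\[1mm]
T^{-\frac{2}{d-k}}\left(\dfrac{\log\log T}{T}\right)^{\frac{s-2}{d}}, & s>2.
\end{cases}
\end{align}
The first line is elementary (Remark~\ref{rem:low}), and the second is our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}). We also show that the meta algorithm of \cite{source} cannot beat $T^{-2/d}$ in $T$ evaluations, however smooth the objective is (Theorem~\ref{thm:nested}). As an example, take $d=2$, $k=1$ and $s=4$. Evaluations alone give $T^{-2}$, and searches over full lines alone also give $T^{-2}$. Together they give $T^{-3}\log\log T$, and this is optimal.

The upper bound rests on a fact of independent interest: if the near-optimal set has small volume at one single level, then a near-optimal point can be found with few evaluations. No assumption is made on the shape of this set. If the volume is large, a random section hits the set instead. Studying near-critical points through polynomial approximation and tame geometry is an idea of Yomdin \cite{yomdin,yomdincomte}, and our scale $H$ is chosen in the manner of Fefferman and Phong \cite{fp}. The lower bound uses nested perturbations in the tradition of Nemirovski and Yudin \cite{ny}. The main new step is Lemma~\ref{lem:prune}, which turns slow volume growth at a very small scale into a covering bound at a much larger one.

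\section{Preliminaries and the Meta Algorithm}

We fix integers $1\leq k<d$ and a real $s>0$, and set $m=\lceil s\rceil-1$. The letters $c,C$ denote positive constants that depend only on $d,k,s$. We write $\|\cdot\|$ for Euclidean and operator norms, $|X|$ for Lebesgue measure, $B(x,r)$ for a closed ball, and $\pi_I$ for the projection onto the coordinates in $I$. A $k$-flat is a $k$-dimensional affine subspace. Cubes are closed and axis-parallel, and a dyadic number is a power of $1/2$.

\begin{definition}
The class $\cH^s$ consists of the functions $f:[0,1]^d\to\R$ whose partial derivatives of order at most $m$ are bounded by $1$, and whose partial derivatives of order $m$ are $(s-m)$-H\"older with constant $1$.
\end{definition}

\begin{definition}
In a call, the meta algorithm chooses a nonempty compact connected set $A\subseteq[0,1]^d$ that lies in a $k$-flat. It receives $\min_Af$ and a point attaining it. Ties are broken by a fixed rule that depends only on $A$ and the set of minimizers.
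\end{definition}

For $k=1$, the set $A$ is a segment or a point. A call on a point is an evaluation. A meta algorithm makes at most $T$ adaptive, possibly randomized, calls and outputs a point $\hat x$. With $f_*=\min f$, the minimax simple regret is
\begin{align}
\cR_T\triangleq\inf_{\text{meta algorithms}}\ \sup_{f\in\cH^s}\ \mathbb E\,[f(\hat x)-f_*].
\end{align}
We count only calls, and make no claim about the computation between them or about the dependence of constants on $d$. Our lower bounds also hold for the average regret used in \cite{source}, since the best point is no worse than the average. Our upper bound concerns simple regret. Except in Remark~\ref{rem:low}, we assume $s>2$ and set
\begin{align}
\sigma=\frac{s-2}{2},\qquad \beta=\min(1,s-2),\qquad \nu=\frac{s-m}{2m},\qquad \gamma=\min\left(\frac{\nu\beta}{s-2},\frac1{d-1}\right).
\end{align}

To remove the boundary, the meta algorithm works with
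\begin{align}\label{eq:F}
F(x)=c_0f(\sin^2\pi x_1,\ldots,\sin^2\pi x_d),\qquad x\in\R^d.
\end{align}
This function is $1$-periodic in each coordinate. Evaluating $F$, or minimizing it over an axis-parallel $k$-flat, takes one call. We fix a global minimizer $x_*\in[0,1]^d$ of $F$ and write $F_*=F(x_*)$. Then $\nabla F(x_*)=0$ and $D^2F(x_*)$ is positive semidefinite.

Fix a unisolvent set of nodes in the unit cube for polynomials of degree at most $m$. For a cube $Q$ of side $r\leq1$, the \emph{model} $P_Q$ is the polynomial that interpolates $F$ at the corresponding nodes of $Q$. It costs $C$ evaluations. Interpolation reproduces Taylor polynomials, so for a small enough constant $c_0$ and all $0\leq i\leq m$,
\begin{align}\label{eq:model}
\|D^iF\|\leq1\ \text{ on }\R^d,\qquad \|D^i(F-P_Q)\|\leq r^{s-i}\ \text{ within distance $8^dr$ of $Q$}.
\end{align}

Fix a dyadic resolution $\delta\leq8^{-d-1}$. Let $\eta=\delta^s$ and $\cD=\{1,\frac12,\frac14,\ldots,\delta\}$. To motivate the next definitions, consider a round well of curvature $r^{s-2}$. A model on a cube of side about $r$ can detect it, while its $\eta$-optimal set has radius about $\sqrt\eta\,r^{-\sigma}$. So a well that is harder to hit can be detected from farther away. A general minimum may be degenerate and may lie in a curved or branching valley. We therefore use one scale for each dimension, and we define these scales by volumes instead of curvatures.

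\begin{definition}
A profile $\tau$ is a sequence $H\geq r_d\geq\cdots\geq r_1$ in $\cD$. Its spread and its size are
\begin{align}
K(\tau)=\frac H{r_1},\qquad N(\tau)=\left(\frac{r_d}H\right)^{\nu}\prod_{j=1}^d\frac1{r_j}.
\end{align}
\end{definition}

A profile determines the following numbers. The constants $\kappa\in(0,1)$ and $C_1\geq1$ in them are fixed in Section~\ref{sec:analysis}. With $r_{d+1}=1$, let
\begin{align}
\rho_j&=\sqrt\eta\,r_j^{-\sigma},\qquad \ell_j=8^{d+1-j} &&(1\leq j\leq d+1),\\
a_{d+1}&=|B(0,\rho_{d+1})|,\qquad b_j=\kappa\, a_{j+1}(\rho_j/\rho_{j+1})^j,\qquad a_j=2^{-\sigma d}b_j &&(1\leq j\leq d).\label{eq:ab}
\end{align}
Note that $\rho_{d+1}\leq\cdots\leq\rho_1\leq\delta$ and $\eta/\rho_j^2=r_j^{s-2}$. Also let
\begin{align}
\xi(r)=C_1H^{s-2}(r/H)^\beta.
\end{align}
Let $r_0$ be the largest $r\in\cD$ with $\xi(r)\leq r_1^{s-2}/64$, or $r_0=\delta$ if there is none. Any such $r$ is smaller than $H$, and so satisfies $r^{s-2}\leq\xi(r)$. Moreover, $\xi(2r_0)>r_1^{s-2}/64$ in both cases. Therefore
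\begin{align}\label{eq:r0}
r_0\leq r_1,\qquad H/r_0\leq CK(\tau)^{(s-2)/\beta},\qquad (r_0/r_1)^\sigma\leq1/8\ \text{ if }r_0>\delta.
\end{align}

For a function $g\in C^2(\R^d)$, let $\Delta_g(y,x)=g(y)-g(x)-\nabla g(x)\cdot(y-x)$ and
\begin{align}
W_g(x;\rho,\ell)=\{y\in B(x,\ell\rho):\ \Delta_g(y,x)\leq\ell^2\eta\}.
\end{align}

\begin{definition}
Given a profile and $1\leq j\leq d$, a point $x$ is $j$-thin for $g$ if
\begin{align*}
|W_g(x;\rho_{j+1},2\ell_{j+1})|\geq a_{j+1}\qquad\text{and}\qquad|W_g(x;\rho_j,4\ell_{j+1})|\leq b_j.
\end{align*}
The set of candidates in a cube $Q$ of side $r$ is
\begin{align*}
E_j(Q)=\{x\in Q:\ \|\nabla P_Q(x)\|\leq r^{s-1},\ x\text{ is $j$-thin for }P_Q\}.
\end{align*}
\end{definition}

Thinness says that, between the radii $\rho_{j+1}$ and $\rho_j$, the sublevel set grows more slowly than a $j$-dimensional set would. Algorithm~\ref{alg:search} searches for a minimizer with a given profile, using evaluations only. Algorithm~\ref{alg:meta} tries all the profiles it can afford and spends the other half of its budget on random sections. In it, $c_2$ is a small constant.

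\begin{algorithm}[!t]
\caption{Search$(\delta,\tau)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE \emph{Screening.}
\IF{$H\leq16r_d$}
\STATE Keep all dyadic cubes of side $r_d$ in $[0,1]^d$.
\ELSE
\STATE Let $r$ be the largest dyadic number with $r\leq\sqrt{Hr_d}$.
\FOR{each dyadic cube $Q\subseteq[0,1]^d$ of side $r$}
\IF{$\max_Q\|D^iP_Q\|\geq(H/2)^{s-i}-(H/4)^{s-i}$ for some $2\leq i\leq m$}
\STATE Keep the dyadic subcubes of side $r_d$ that meet $\{x\in Q:\|\nabla P_Q(x)\|\leq r^{s-1}\}$.
\ENDIF
\ENDFOR
\ENDIF
\STATE \emph{Pruning.} Set $r\leftarrow r_d$.
\FOR{$j=d,d-1,\ldots,1$}
\WHILE{$r>r_{j-1}$}
\STATE Let $t$ be the largest dyadic number with $t\leq\frac12(r/r_j)^{\sigma/d}$, and let $r'=\max(tr,r_{j-1})$.
\STATE Replace each kept cube $Q$ by its dyadic subcubes of side $r'$ that meet $E_j(Q)$. Set $r\leftarrow r'$.
\ENDWHILE
\ENDFOR
\STATE \emph{Polishing.}
\WHILE{$r>\delta$}
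\STATE Set $r\leftarrow\max(\delta,\,8r(r/r_1)^{s-2})$.
\STATE Replace each kept cube $Q$ by the cube of side $r$ centered at a minimizer of $\|\nabla P_Q\|$ on $Q$.
\ENDWHILE
\STATE For each kept cube $Q$, evaluate $F$ at a minimizer of $P_Q$ on $Q$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Meta Algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\STATE Input $T$. Set $n=c_2T/\log\log T$.
\STATE Let $\delta_0$ be the smallest dyadic number with $\delta_0^s\geq T^{-2/(d-k)}n^{-(s-2)/d}$.
\FOR{each $i\geq0$ with $\delta_i=2^i\delta_0\leq8^{-d-1}$}
\STATE Run Search$(\delta_i,\tau)$ for every profile $\tau$ at resolution $\delta_i$ with $N(\tau)K(\tau)^\gamma\leq2^{-i}n$.
\ENDFOR
\FOR{each set $I$ of $d-k$ coordinates, and $\lfloor T/(2\binom dk)\rfloor$ times independently}
\STATE Draw $u$ uniformly from $[0,1)^{d-k}$ and minimize $F$ over $\{x:\pi_Ix=u\}$ with one call.
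\ENDFOR
\STATE Output the best point returned by any call.
\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}\label{sec:analysis}

Below, \emph{definable} means definable in the structure $\R_{\mathrm{an,exp}}$, which is o-minimal \cite{ddm}. Definable sets include the semialgebraic sets and are closed under Boolean operations and projections. We use the standard properties of such structures \cite{dries}: the members of a definable family have boundedly many connected components, definable maps have definable sections (uniformly in parameters), and definable maps do not increase dimension. We also use four published results.
\begin{itemize}
\item[(F1)] In a semialgebraic family of bounded sets, the volume is a definable function of the parameter \cite{clr}.
\item[(F2)] For a definable family of subsets of $[-1,1]^n$ with empty interior, there is $M$ such that each member is a union of at most $M$ images of $C^1$ maps $(0,1)^l\to\R^n$, $l<n$, whose first partial derivatives are bounded by $1$. This is the o-minimal Yomdin--Gromov theorem \cite{pw}, \cite[Theorem~1.3]{bvd}.
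\item[(F3)] If $P\neq0$ is a polynomial of degree at most $m$ and $Q\subset\R^d$ is a cube, then $|\{x\in Q:|P(x)|\leq\lambda\max_Q|P|\}|\leq C\lambda^{1/m}|Q|$ for all $\lambda>0$ \cite{bg}.
\item[(F4)] If $X\subset\R^n$ is compact and $1\leq l\leq n$, then $|\pi_IX|\geq|X|^{l/n}$ for some set $I$ of $l$ coordinates. This follows by iterating the Loomis--Whitney inequality \cite{lw}.
\end{itemize}

We begin with a covering bound of a classical type \cite{davenport,yomdincomte}. By convention, $|\pi_\emptyset X|=1$.

\begin{lemma}\label{lem:cover}
A bounded member $X\subset\R^n$ of a definable family meets at most $C'\sum_I|\pi_IX|$ cubes of a unit grid. The sum is over all sets of coordinates, and $C'$ depends only on the family.
\begin{proof}
Let $X_0=X$ and $X_i=X_{i-1}+[-1,1]e_i$. Every unit cube that meets $X$ lies in $X_n$, so it suffices to bound $|X_n|$. If $i\notin I$, then $\pi_IX_i=\pi_IX_{i-1}$. If $i\in I$, every line in direction $e_i$ meets $\pi_IX_{i-1}$ in at most $M$ intervals, where $M$ depends only on the family. Hence
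\[
|\pi_IX_i|\leq|\pi_IX_{i-1}|+2M|\pi_{I\setminus\{i\}}X_{i-1}|,
\]
and the claim follows by induction on $i$.
\end{proof}
\end{lemma}

\subsection{Thin points are rare}

Fix a profile and an index $1\leq j\leq d$. For $g\in C^2(\R^d)$, define the lift
\[
\Phi(x)=\big(x/\rho_j,\ \rho_j\nabla g(x)/\eta\big)\in\R^{2d}.
\]
We call a set $U\subset\R^d$ \emph{short} if any two of its points are joined by a $C^1$ path whose image under $\Phi$ has length at most $1$.

\begin{lemma}\label{lem:slide}
Let $U$ be a short set of points that are $j$-thin for $g$. Then the orthogonal projection of $U$ onto any $j$-dimensional subspace has outer measure at most $\kappa(8^d\rho_j)^j$.
\begin{proof}
Let $\ell=2\ell_{j+1}$ and $x,x'\in U$. The path from $x$ to $x'$ has length at most $\rho_j$, and along it $\nabla g$ stays within $\eta/\rho_j$ of $\nabla g(x)$. Integration gives $\Delta_g(x',x)\leq\eta$. For $y\in W_g(x';\rho_{j+1},\ell)$, we have $\|y-x\|\leq(\ell+1)\rho_j$ and
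\[
\Delta_g(y,x)=\Delta_g(y,x')+\Delta_g(x',x)+(\nabla g(x')-\nabla g(x))\cdot(y-x')\leq(\ell^2+1+\ell)\eta.
\]
Hence $W_g(x';\rho_{j+1},\ell)\subseteq W_g(x;\rho_j,2\ell)$. The first set has volume at least $a_{j+1}$, and the second has volume at most $b_j$.

Points $x'$ at mutual distances greater than $2\ell\rho_{j+1}$ give disjoint sets, so $U$ contains at most $b_j/a_{j+1}$ such points. Thus $U$ is covered by at most $\kappa(\rho_j/\rho_{j+1})^j$ balls of radius $2\ell\rho_{j+1}$. The projection of each ball has measure at most $(4\ell\rho_{j+1})^j$, and $4\ell\leq8^d$.
\end{proof}
\end{lemma}

Lemma~\ref{lem:slide} saves only the constant factor $\kappa$, and only at the scale $\rho_j\leq\delta$. The next lemma turns this into a polynomial saving at the scales where the search operates.

\begin{lemma}\label{lem:prune}
If the constant $\kappa$ is small enough, the following holds. Let $Q$ be a cube of side $r\in[\delta,r_j]$, and let $\theta=(r/r_j)^\sigma$. For every dyadic $t$ with $\theta^{1/d}/4\leq t\leq1$, the set $E_j(Q)$ meets at most $Ct^{-(j-1)}$ of the $t^{-d}$ subcubes of $Q$ of side $tr$.
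\begin{proof}
Write $E=E_j(Q)$ and $g=P_Q$. Regard the cube, the coefficients of $g$, and the numbers $r^{s-1},\eta,\rho_j,\rho_{j+1},a_{j+1},b_j$ as free real parameters. By (F1), $E$ belongs to a definable family that depends only on $d,m,j$. The same is true of the sets built from $E$ below. In particular, the constants in this proof do not depend on $\kappa$.

Let $R=r/\rho_j$. Since $\rho_j=\delta(\delta/r_j)^\sigma$ and $\delta\leq r$, we have $1/R\leq\theta\leq1$. Define the finite number
\[
\Lambda=\rho_j^{-j}\max_{\#I=j}|\pi_IE|.
\]
For each set $I$ of $j$ coordinates, choose a definable subset of $E$ that $\pi_I$ maps bijectively onto $\pi_IE$. Let $\Sigma$ be the union of these subsets, and let $\Gamma=\Phi(\Sigma)\subset\R^{2d}$. Then $\dim\Gamma\leq j$, and $\pi_I\Sigma=\pi_IE$ whenever $\#I=j$.

The set $\Gamma$ lies in a box whose first $d$ sides equal $R$ and whose last $d$ sides equal $2\rho_jr^{s-1}/\eta=2\theta^2R$. Its coordinate projections have the following measures:
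\begin{itemize}
\item zero, on more than $j$ coordinates;
\item at most $CR^{j-1}\leq C\theta R^j$, on fewer than $j$ coordinates;
\item at most $C\theta R^j$, on $j$ coordinates that include one of the last $d$;
\item at most $\Lambda$, on $j$ of the first $d$ coordinates.
\end{itemize}
By Lemma~\ref{lem:cover}, $\Gamma$ meets at most $C(\Lambda+\theta R^j)$ unit cubes.

Apply (F2) to the part of $\Gamma$ in each of these cubes. Split each parameter domain into $C$ boxes so small that every segment in a box is mapped to a path of length at most $1$. These paths lie in $\Gamma$, so they are lifts of $C^1$ paths in $\R^d$. Thus $\Sigma$ is a union of at most $C(\Lambda+\theta R^j)$ short sets of $j$-thin points. Lemma~\ref{lem:slide} now gives
\[
\Lambda\leq C_2\kappa\,(\Lambda+\theta R^j),
\]
with $C_2$ independent of $\kappa$. If $C_2\kappa\leq1/2$, we conclude that $\Lambda\leq\theta R^j$.

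Hence $|\pi_IE|\leq\theta r^{\#I}$ for $\#I=j$, and therefore for all $\#I\geq j$. For $\#I<j$ we use $|\pi_IE|\leq r^{\#I}$. By Lemma~\ref{lem:cover} at scale $tr$, the number of subcubes is at most $C(t^{-(j-1)}+\theta t^{-d})$. Finally, $\theta t^{-d}\leq4^d$.
\end{proof}
\end{lemma}

From now on, $\kappa<8^{-d}/2$ is a fixed constant for which Lemma~\ref{lem:prune} holds for every $j$.

\begin{lemma}\label{lem:cost}
For every $f\in\cH^s$ and every profile $\tau$, Search$(\delta,\tau)$ makes at most
\[
C\,N(\tau)\,(\log4K(\tau))^C\log\log(1/\delta)
\]
calls. For any $n>0$, the searches for all profiles with $N(\tau)K(\tau)^\gamma\leq n$ together make at most $Cn\log\log(1/\delta)$ calls.
\begin{proof}
Write $K=K(\tau)$. We first show that screening examines and keeps at most $Cr_d^{-d}(r_d/H)^\nu$ cubes. This is clear if $H\leq16r_d$. Otherwise it examines $r^{-d}\leq Cr_d^{-d}(r_d/H)^{d/2}$ cubes. If $Q$ passes the test for some $i$, equivalence of norms on polynomials gives
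\[
\max_Q\|\nabla P_Q\|\geq cr^{i-1}H^{s-i}\geq cr^{s-1}(H/r)^{s-m}.
\]
Apply (F3) to the largest component of $\nabla P_Q$. It shows that $\{x\in Q:\|\nabla P_Q(x)\|\leq r^{s-1}\}$ has volume at most $Cr^d(r/H)^{2\nu}$. By Lemma~\ref{lem:cover}, the total number of kept cubes is at most
\[
Cr^{-d}\left[(r/r_d)^d(r/H)^{2\nu}+(r/r_d)^{d-1}\right]\leq Cr_d^{-d}(r_d/H)^\nu.
\]

In phase $j$ of pruning, each step except the last replaces $u=\log_2(r_j/r)$ by at least $1+(1+\sigma/d)u$. By \eqref{eq:r0}, $u\leq C\log4K$ throughout. So pruning has at most $C+C\log\log4K$ steps. By Lemma~\ref{lem:prune}, a step multiplies the number of cubes by at most $C(r/r')^{j-1}$. The number of cubes therefore never exceeds
\[
C(\log4K)^C\,r_d^{-d}(r_d/H)^\nu\prod_{j=1}^d(r_j/r_{j-1})^{j-1}=C(\log4K)^CN(\tau).
\]
Polishing does not increase this number. By \eqref{eq:r0}, each polishing step except the last multiplies $\log(r_1/r)\geq c$ by at least $1+\sigma$. So there are at most $C\log\log(1/\delta)$ such steps. Each step costs $C$ calls per cube, which gives the first claim.

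For the second claim, fix the ratios $H/r_1,\ldots,H/r_d$. Then $N(\tau)$ is proportional to $H^{-d}$, so its values below $nK^{-\gamma}$ sum to at most $2nK^{-\gamma}$. There are at most $(u+1)^{d-1}$ choices of ratios with $K=2^u$, and $\sum_{u\geq0}(u+2)^C2^{-\gamma u}$ converges.
\end{proof}
\end{lemma}

\subsection{The profile of a minimizer}

We attach a profile $\tau_*$ to $x_*$. Note that $\rho_j$ and $b_j$ depend only on $r_j,\ldots,r_d$. For $j=d,\ldots,1$ in turn, let $r_j$ be the largest element of $\cD$ with $r_j\leq r_{j+1}$ and
\begin{align}\label{eq:test}
|W_F(x_*;\rho_j,\ell_j)|\leq b_j.
\end{align}
If there is none, let $r_j=\delta$. Thus \eqref{eq:test} holds whenever $r_j>\delta$. Then let $H$ be the smallest element of $\cD$ with $H\geq r_d$ and
\begin{align}\label{eq:H}
\|D^iF(x_*)\|\leq H^{s-i}\qquad\text{for all }2\leq i\leq m.
\end{align}
It exists because $H=1$ qualifies. In this subsection, all quantities refer to $\tau_*$.

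\begin{lemma}\label{lem:profile}
For a large enough constant $C_1$, the following hold.
\begin{itemize}
\item[(a)] $|W_F(x_*;\rho_j,\ell_j)|\geq a_j$ for $1\leq j\leq d+1$, and $a_1=c\prod_{j=1}^d\rho_j$.
\item[(b)] If $1\leq j\leq d$, $r_j>\delta$ and $\|D^2(F-g)\|\leq r_j^{s-2}$ on $B(x_*,8^d\delta)$, then $x_*$ is $j$-thin for $g$.
\item[(c)] If $r\leq H$, then $\|D^2F-D^2F(x_*)\|\leq\xi(r)$ on $B(x_*,8^dr)$.
\end{itemize}
\begin{proof}
(a) Since $\|D^2F\|\leq1$, the set $W_F(x_*;\rho_{d+1},1)$ is the whole ball $B(x_*,\sqrt\eta)$. We proceed downward in $j$. If $r_j=r_{j+1}$, the set grows and $a_j\leq a_{j+1}$. Otherwise \eqref{eq:test} failed at the scale $2r_j$, so
\[
|W_F(x_*;\rho_j,\ell_j)|\geq|W_F(x_*;2^{-\sigma}\rho_j,\ell_j)|>2^{-\sigma j}b_j\geq a_j.
\]
The formula for $a_1$ follows by telescoping \eqref{eq:ab}.

(b) Let $\rho\leq\rho_j$ and $\ell\leq8^d$. For $y\in B(x_*,\ell\rho)$, we have $|\Delta_F(y,x_*)-\Delta_g(y,x_*)|\leq\ell^2\eta/2$. Hence
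\[
W_F(x_*;\rho_{j+1},\ell_{j+1})\subseteq W_g(x_*;\rho_{j+1},2\ell_{j+1}),\qquad W_g(x_*;\rho_j,4\ell_{j+1})\subseteq W_F(x_*;\rho_j,\ell_j).
\]
Now use (a) and \eqref{eq:test}.

(c) By Taylor's theorem and \eqref{eq:H}, the difference is at most $C\sum_{i=3}^mH^{s-i}r^{i-2}+Cr^{s-2}\leq CH^{s-2}(r/H)^\beta$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:correct}
Search$(\delta,\tau_*)$ evaluates a point where $F\leq F_*+2\eta$.
\begin{proof}
We show that some kept cube contains $x_*$ at all times. The final cubes have side $\delta$, so the claim then follows from \eqref{eq:model}. Note that $\|\nabla P_Q(x_*)\|\leq r^{s-1}$ for every cube $Q\ni x_*$ of side $r$.

\emph{Screening.} Suppose $H>16r_d$, so that $r\leq H/4$. By the minimality of $H$, some $i$ has $\|D^iF(x_*)\|>(H/2)^{s-i}$. By \eqref{eq:model}, a cube containing $x_*$ passes the test, and a subcube containing $x_*$ is kept.

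\emph{Pruning.} A step of phase $j$ has $\delta<r\leq r_j$. By \eqref{eq:model} and Lemma~\ref{lem:profile}(b), $x_*\in Q$ implies $x_*\in E_j(Q)$.

\emph{Polishing.} This stage runs only if $r_0>\delta$. In that case $r_1>\delta$ and $\xi(r_0)\leq r_1^{s-2}/64$. Let $g$ be the quadratic Taylor polynomial of $F$ at $x_*$. By Lemma~\ref{lem:profile}(b,c), $x_*$ is $1$-thin for $g$. Since $\Delta_g(y,x)$ depends only on $y-x$, every point is $1$-thin for $g$.

Suppose $D^2F(x_*)$ had an eigenvalue in $[0,r_1^{s-2}]$. A segment of length $\rho_1/2$ along its eigenvector would be short, and Lemma~\ref{lem:slide} would give $1/2\leq8^d\kappa$, which is false. So all eigenvalues exceed $r_1^{s-2}$. By Lemma~\ref{lem:profile}(c), $F$ is $\frac12r_1^{s-2}$-strongly convex on $B(x_*,8^dr_0)$.

Now let $Q\ni x_*$ have side $r\leq r_0$, and let $x$ minimize $\|\nabla P_Q\|$ on $Q$. Then $\|\nabla F(x)\|\leq2r^{s-1}$, and strong convexity gives $\|x-x_*\|\leq4r(r/r_1)^{s-2}$. So the next cube contains $x_*$.
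\end{proof}
\end{lemma}

It remains to show that a minimizer with an expensive profile is easy to hit. Let
\begin{align}\label{eq:S}
S=W_F(x_*;\rho_1,\ell_1),\qquad p=\max_{\#I=d-k}|\pi_IS|.
\end{align}
The set $S$ lies in $B(x_*,8^d\delta)$, and $F\leq F_*+64^d\eta$ on it.

\begin{lemma}\label{lem:trade}
We have
\[
N(\tau_*)K(\tau_*)^\gamma\leq CY,\qquad\text{where}\quad Y=\left(p^{d/(d-k)}\eta^{-d/2}\right)^{1/\sigma}.
\]
\begin{proof}
Write $K=K(\tau_*)$. By (F4) and Lemma~\ref{lem:profile}(a),
\begin{align}\label{eq:vol}
p^{d/(d-k)}\geq|S|\geq c\prod_{j=1}^d\rho_j=c\,\eta^{d/2}\prod_{j=1}^dr_j^{-\sigma}.
\end{align}
Hence $N(\tau_*)\leq CY(r_d/H)^\nu$. This suffices if $r_d=r_1$, since then $H/r_d=K$. It also suffices if $\xi(\delta)>r_d^{s-2}/(2d)$, since then $(H/r_d)^{s-2}\geq c(H/\delta)^\beta\geq cK^\beta$.

Assume now that $r_d>r_1$ and $\xi(\delta)\leq r_d^{s-2}/(2d)$. Then \eqref{eq:test} holds for $j=d$, and $b_d=\kappa|B(0,\rho_d)|$. So $F>F_*+\eta$ somewhere in $B(x_*,\rho_d)$, and the Hessian has an eigenvalue above $2\eta/\rho_d^2=2r_d^{s-2}$ somewhere in this ball. By Lemma~\ref{lem:profile}(c), the positive semidefinite matrix $D^2F(x_*)$ has an eigenvalue above $r_d^{s-2}$. It therefore has a diagonal entry above $r_d^{s-2}/d$. For the corresponding coordinate $i$,
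\[
\partial_i^2F\geq r_d^{s-2}/(2d)\qquad\text{on }B(x_*,8^d\delta).
\]

Take two points of $S$ at distance $w$ on a line in direction $e_i$. At their midpoint,
\[
0\leq F-F_*\leq64^d\eta-r_d^{s-2}w^2/(16d),
\]
so $w\leq C\rho_d$. The projection of $S$ along $e_i$ therefore has measure at least $c\prod_{j<d}\rho_j$. Applying (F4) to this projection gives
\[
p^{d/(d-k)}\geq c\Big(\prod_{j<d}\rho_j\Big)^{d/(d-1)}\geq c\,(\rho_1/\rho_d)^{1/(d-1)}\prod_{j=1}^d\rho_j.
\]
Since $\rho_1/\rho_d=(r_d/r_1)^\sigma$, we obtain $N(\tau_*)\leq CY(r_d/H)^\nu(r_1/r_d)^{1/(d-1)}\leq CYK^{-\gamma}$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $s>2$, $1\leq k<d$ and $T\geq C$. For every $f\in\cH^s$, Algorithm~\ref{alg:meta} makes at most $T$ calls and has simple regret
\[
\mathbb E\,[f(\hat x)-f_*]\leq C\,T^{-\frac2{d-k}}\left(\frac{\log\log T}{T}\right)^{\frac{s-2}d}.
\]
\begin{proof}
By Lemma~\ref{lem:cost}, the searches make at most $C\sum_i2^{-i}n\log\log T$ calls. This is at most $T/2$ if $c_2$ is small. The random sections take at most $T/2$ calls.

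Let $G=c_0(f(\hat x)-f_*)$ and $\eta_i=\delta_i^s$. Consider $\tau_*$, $S$ and $p$ at resolution $\delta_i$. If the algorithm runs the search for $\tau_*$, then $G\leq2\eta_i$ by Lemma~\ref{lem:correct}. Otherwise $N(\tau_*)K(\tau_*)^\gamma>2^{-i}n$, and Lemma~\ref{lem:trade} gives
\[
p\geq c\left((2^{-i}n)^\sigma\eta_i^{d/2}\right)^{(d-k)/d}\geq c\,2^i/T.
\]
The last step uses $n^\sigma\eta_0^{d/2}\geq T^{-d/(d-k)}$ and $sd/2-\sigma\geq d$.

The set $S$ has diameter less than $1$. So for the maximizing $I$ in \eqref{eq:S}, each random section meets $S+\mathbb Z^d$ with probability at least $p$. There are at least $cT$ independent such sections. In both cases,
\[
\mathbb P(G>64^d\eta_i)\leq\exp(-c2^i).
\]
For the last index $i$, we have $G\leq2\leq C\eta_i$. Hence
\[
\mathbb E\,G\leq C\eta_0\Big(1+\sum_{i\geq0}2^{si}\exp(-c2^i)\Big)\leq C\eta_0,
\]
and the choice of $\delta_0$ gives the stated bound.
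\end{proof}
\end{theorem}

\begin{remark}
Let $V$ be the volume of $\{x\in[0,1]^d:F(x)\leq F_*+64^d\eta\}$. By \eqref{eq:vol}, $N(\tau_*)\leq C(V/\eta^{d/2})^{2/(s-2)}$. There are at most $(1+\log_2(1/\delta))^{d+1}$ profiles. If we search them in increasing order of size, we therefore reach a $2\eta$-optimal point of $F$ within
\[
C\,(V/\eta^{d/2})^{2/(s-2)}\,(\log(1/\eta))^C
\]
evaluations, without knowing $V$.
\end{remark}

\subsection{Lower bounds}

We surround many wells with walls on which the objective is zero. A call that touches a wall learns nothing unless it meets the tiny region where the objective is negative. A call that avoids the walls explores a single well, and it takes about $\log\log T$ such calls to reach the bottom of that well.

Fix a $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and is positive exactly on the open unit ball. Let $t_1=1/4$ and $t_{i+1}=t_i^{s+1}$. Let $z_0$ be the center of the unit cube, and let the increments $z_i-z_{i-1}$ be independent and uniform in $B(0,t_i^s)$. Let $O_i$ be the open ball of radius $t_i$ about $z_{i-1}$, and let $\chi_i(x)=\chi((x-z_{i-1})/t_i)$. Given an integer $L\geq0$ and $0<\varrho\leq t_{L+1}^s$, define
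\begin{align*}
q_0&=0,\qquad q_i(x)=\|x-z_i\|^2+\varrho^2\quad(1\leq i\leq L),\qquad q_{L+1}(x)=\|x-z_{L+1}\|^2-\varrho^2,\\
g_l&=\sum_{i=1}^l\chi_i\,(q_i-q_{i-1})\quad(0\leq l\leq L+1).
\end{align*}
We call $B(z_{L+1},\varrho)$ the \emph{core}. We will use repeatedly that a uniform point in a ball of radius $a$ lies within distance $b$ of a given $k$-flat with probability at most $C(b/a)^{d-k}$.

\begin{lemma}\label{lem:well}
The functions $g_l$ vanish outside $O_1$, and $cg_l\in\cH^s$ for a constant $c$. For $1\leq l\leq L$, the function $g_l$ is positive on $O_1$ and agrees with $g_{l+1},\ldots,g_{L+1}$ outside $O_{l+1}$. The function $g_{L+1}$ is positive on $O_1$ outside the core, and $g_{L+1}(z_{L+1})=-\varrho^2$.
\begin{proof}
Since $t_i^s+t_{i+1}\leq t_i/2$, we have $\chi_i=1$ on $O_{i+1}$. So the balls $O_i$ are nested, and
\[
g_l=\sum_{i=1}^{l-1}(\chi_i-\chi_{i+1})q_i+\chi_lq_l
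\]
has nonnegative weights that sum to $\chi_1$. This gives all the claims except smoothness. For $i\geq2$, the function $q_i-q_{i-1}$ is affine. Its gradient has norm at most $2t_i^s$, and its value at $z_{i-1}$ is at most $2t_i^{2s}$ in absolute value. So $\chi_i(q_i-q_{i-1})=t_i^{s+1}\psi_i((x-z_{i-1})/t_i)$, where $\psi_i$ has $C^{m+1}$ norm at most $C$. This term has H\"older norm of order $s$ at most $Ct_i$, and $\sum_it_i\leq1$. The term $i=1$ has norm at most $C$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $s>2$, $1\leq k<d$ and $T\geq C$. Then
\[
\cR_T\geq c\,T^{-\frac2{d-k}}\left(\frac{\log\log T}{T}\right)^{\frac{s-2}d}.
\]
This holds even if every call returns the whole set of minimizers.
\begin{proof}
For a large constant $C_3$ and a small constant $c_3$, let
\[
L=\left\lfloor\tfrac12\log_{s+1}\log T\right\rfloor,\qquad \frac1h=\left\lceil(C_3T/L)^{1/d}\right\rceil,\qquad \lambda=t_{L+1}^s,\qquad \varrho=\frac{c_3T^{-1/(d-k)}}h.
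\]
Then $\lambda\geq4^{-s\sqrt{\log T}}=T^{-o(1)}$. Since $k\geq1$, the number $\varrho$ is polynomially small in $T$, so $\varrho\leq\lambda$ for large $T$.

Divide $[0,1]^d$ into $h^{-d}$ cells of side $h$. In each cell, place an independent copy of the construction, with lengths scaled by $h$ and values scaled by $ch^s$. Let $f_0$ use $g_L$ in every cell. Let $J$ be an independent uniformly random cell, and let $f_J$ use $g_{L+1}$ in cell $J$ and $g_L$ elsewhere. The supports of the wells are at distance at least $h/2$ from each other, so $f_0,f_J\in\cH^s$ for small $c$. Let $Z$ be the complement of the balls $O_1$ of all the cells. It is not random, and both functions vanish on it.

It suffices to bound the expected regret of a deterministic algorithm on $f_J$. We treat its output as one more call, and we run it on $f_0$. A call is \emph{local} if its set $A$ misses $Z$. By connectedness, $A$ then lies in a single cell. Any other call is answered with the value $0$ and the set $A\cap Z$.

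\emph{Local calls.} The depth of a cell is the largest $i\leq L+1$ such that some local call has met its ball $O_i$, or $0$ if there is none. When a cell has depth $i$, we regard its points $z_1,\ldots,z_i$ as revealed. By Lemma~\ref{lem:well}, the revealed points determine all the answers so far.

We process a local call in a cell of depth $i\leq L$ as follows. We test whether it meets the known ball $O_{i+1}$. If it does, we reveal $z_{i+1}$ and test $O_{i+2}$, and so on, up to depth $L+1$. The unrevealed increments remain independent and uniform. Just after $z_l$ is revealed, the test for $O_{l+1}$ succeeds with conditional probability at most $C(t_{l+1}/t_l^s)^{d-k}\leq Ct_l$, given everything revealed earlier. So each call raises the sum of the depths by at most $1+C\sum_lt_l\leq C$ in expectation. The cell $J$ is independent of this process. It therefore reaches depth $L+1$ with probability at most $CTh^d/L$, which is at most $1/8$ for large $C_3$.

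\emph{Other calls.} A fixed $k$-flat comes within $3h\lambda$ of at most $Ch^{-k}$ cells. In each of them, independently, the point $z_L$ is within $3h\lambda$ of the flat with probability at most $C\lambda^{d-k}$. To see this, condition on all increments but the first. So the number of such points has mean at most
\[
\mu=Ch^{-k}\lambda^{d-k}\geq T^{k/d-o(1)}.
\]
By the Chernoff bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. By discretizing a base point and an orthonormal frame, we get $T^C$ flats with the following property: the part of any $k$-flat within distance $1$ of the cube lies within $h\lambda$ of one of them. Hence, with probability at least $7/8$, every $k$-flat passes within $2h\lambda$ of at most $2\mu$ of the points $z_L$.

Condition on $z_1,\ldots,z_L$ in all cells, and suppose that this event holds. The run on $f_0$ is now fixed, while $J$ and its last increment are still random. A given call can meet the core of cell $J$ only if its flat is within $2h\lambda$ of the point $z_L$ of that cell. So it meets the core with probability at most
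\[
2\mu h^d\cdot C(\varrho/\lambda)^{d-k}\leq C(h\varrho)^{d-k}=Cc_3^{d-k}/T.
\]
For small $c_3$, the probability that any of the $T+1$ calls does so is at most $1/8$.

Thus, with probability at least $1/2$, no local call meets the ball $O_{L+1}$ of cell $J$ and no call meets its core. By Lemma~\ref{lem:well}, all the answers for $f_J$ and $f_0$ then coincide. In particular, the outputs coincide and $f_J(\hat x)=f_0(\hat x)\geq0$. On the other hand,
\[
\min f_J\leq-ch^s\varrho^2=-c\,c_3^2\,h^{s-2}T^{-2/(d-k)}.
\]
Since $h\asymp(\log\log T/T)^{1/d}$, the theorem follows.
\end{proof}
\end{theorem}

A single well shows that the earlier reductions cannot use any smoothness beyond order two.

\begin{theorem}\label{thm:nested}
Let $s>2$.
\begin{itemize}
\item[(a)] Suppose every call of a meta algorithm is on a full section of $[0,1]^d$ by a $k$-flat. Then its expected simple regret is at least $cT^{-2/(d-k)}$ for some $f\in\cH^s$.
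\item[(b)] Run the nested meta algorithm of \cite{source} with any deterministic univariate optimizers, fixed initial queries, and budgets $T_1\leq\cdots\leq T_d$. For some $f\in\cH^s$, each of its $T=\prod_iT_i$ evaluations is at least $f_*+cT^{-2/d}$.
\end{itemize}
\begin{proof}
Take $L=0$ and $f=cg_1$ on the unit cube, so that $f_*\leq-c\varrho^2$ and $f\geq0$ outside the core.

(a) A full section $A$ contains a boundary point, where $f=0$. If $A$ misses the core, the minimum is $0$ and the set of minimizers is $A\setminus O_1$. These answers do not depend on $z_1$. Run the algorithm with these answers. For $\varrho=c'T^{-1/(d-k)}$ with $c'$ small, its calls and its output all miss the core with probability at least $1/2$.

(b) Move the last coordinate of $z_0$ to $1/4$ or $3/4$, so that $O_1$ misses the hyperplane on which $x_d$ equals the initial query of the innermost optimizer. Every innermost loop then starts with the value $0$. The outer optimizers receive only the smallest value seen in each loop, and this is $0$ whenever the line of the loop misses the core. On the zero function, the algorithm uses at most $M=T/T_d\leq T^{(d-1)/d}$ lines. For $\varrho=c'M^{-1/(d-1)}\geq c'T^{-1/d}$, some choice of $z_1$ makes the core miss all of them. The algorithm then uses the same lines on $f$, and all its evaluations are nonnegative.
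\end{proof}
\end{theorem}

\subsection{Low smoothness, noise and unknown $T$}

\begin{remark}\label{rem:low}
For $0<s\leq2$, we have $\cR_T\asymp T^{-s/(d-k)}$, which completes \eqref{eq:main}. Indeed, the function in \eqref{eq:F} satisfies $F(x)-F_*\leq C\|x-x_*\|^s$, because $\nabla F(x_*)=0$ when $s>1$. So a uniform grid of $\lfloor T^{1/(d-k)}\rfloor^{d-k}$ parallel sections attains this rate. Conversely, let $f(x)=-c\varrho^s\chi((x-z)/\varrho)$, with $z$ uniform in $B(z_0,1/4)$ and $\varrho=c'T^{-1/(d-k)}$. With probability at least $1/2$, the calls and the output of a run on the zero function all miss the support of $f$. The regret on $f$ is then $c\varrho^s$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} tolerates bounded noise of the kind considered in \cite{source}. Suppose each call returns an $\epsilon$-optimal point of its set, together with the value at that point up to an error $\epsilon$, for a known $\epsilon$. Require in addition that $\delta_0^s\geq\epsilon$. All cubes have side at least $\delta_0$, so \eqref{eq:model} still holds after decreasing $c_0$. The same proof gives the same bound with an additional term $C\epsilon$. If $T$ is unknown, we restart with doubled budgets and keep the best point, which changes the simple regret bound by a constant factor.
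\end{remark}

\end{document}
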